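# A Constant Factor for Uniform Buy-at-Bulk $k$-Steiner Trees and Facility Location via Lagrangean Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the uniform buy-at-bulk $k$-Steiner tree problem, $k$ terminals of an undirected graph must be chosen and routed to a root. An edge costs its length times a nondecreasing concave function of its flow, with the same function on all edges. We give a deterministic constant-factor approximation algorithm; the best ratio we know from earlier work is logarithmic. The constant is very large, but it does not depend on the function. The algorithm also allows arbitrary demands, a quota on arbitrary profits, and facilities with opening costs in place of the root.

We follow the Lagrangean scheme that Chudak, Roughgarden and Williamson described for the $k$-MST problem. The new ingredient is a theorem that replaces the routing problem by the problem of hitting a fixed family of balls. It loses constant factors on routing costs and radii, but no factor on the prizes. The same theorem gives a constant factor for $k$-median with uniform buy-at-bulk routing when all clients must be served.

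## 1 Introduction

Let $G=(V,E)$ be a connected undirected graph with lengths $c_e\ge0$, and let $f$ be a nondecreasing concave function with $f(0)=0$ and $f(1)>0$. Sending $m$ units over edge $e$ costs $c_ef(m)$. Given a root and a set of terminals, the *uniform buy-at-bulk $k$-Steiner tree* problem asks for the cheapest way to send one unit to the root from each of $k$ terminals of our choice.

We consider a more general version. There are $n$ *clients* at vertices, and client $v$ has an integer demand $m_v\ge1$ and an integer profit $q_v\ge0$. There are also *facilities* at vertices, with opening costs $o_x\ge0$. A solution $S$ opens a set $F$ of facilities, serves a set $Z$ of clients, and sends the demand of each $v\in Z$ along a path to $F$. If $m(e)$ is the total flow on $e$, then
$$\mathrm{route}(S)=\sum_e c_ef(m(e)),\qquad \mathrm{cost}(S)=\mathrm{route}(S)+o(F).$$
The *quota problem* is to minimize $\mathrm{cost}(S)$ subject to $q(Z)\ge k$. Numbers are rational and given in binary, and $f$ can be evaluated at integers in polynomial time.

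Two special cases with a single root have long had constant factors. The first is $f(m)=\min(m,1)$, which gives the $k$-MST and $k$-Steiner tree problems. Blum, Ravi and Vempala [3] found the first constant for $k$-MST. Garg lowered it to 3 and then 2 [8, 9], and Gholami et al. [12] recently reached 1.94281. The second is the case in which all clients are served, the single-sink buy-at-bulk problem [24]. Its first constant is due to Guha, Meyerson and Munagala [15]; see also [16, 13].

Less is known when the two features are combined. Hajiaghayi, Kortsarz and Salavatipour [17] gave an $O(\log^4|V|)$ ratio for buy-at-bulk $k$-Steiner tree, and Khani and Salavatipour [19] gave $O(\log^3|V|)$. Both allow the cost function to vary with the edge; see [11] for recent work on that model. No constant is possible there unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log\log N)})$ [6]. In the uniform model, tree embeddings [1, 7] and dynamic programming give $O(\log|V|)$, and we know of nothing better.

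With opening costs and linear $f$, the quota problem becomes facility location with outliers [4]. With opening costs and general $f$, we know of no earlier constant even when all clients are served. For that case there is a logarithmic ratio [21], and a ratio linear in the number of linear pieces of $f$ [23].

**Theorem 1.1** The quota problem has a deterministic polynomial-time approximation algorithm whose ratio is an absolute constant.

The constant is below $10^{12}$, and we have not tried to reduce it.

Chudak, Roughgarden and Williamson [5] explained Garg's 5-approximation for $k$-MST as an instance of the Lagrangean method of Jain and Vazirani [18]. They observed that the method needs a prize-collecting subroutine that loses nothing on the penalties, and they asked which other problems it can handle. For trees, Goemans and Williamson [14] supply the subroutine.

For general $f$ there is a new obstacle. A client that helps to pay for a cable must itself be carried to a facility, at a charge per unit of demand. How much it can contribute near home therefore depends on cables far away, which in turn depend on such contributions. We break this circle by working through the distance scales from small to large, for all values of the remaining per-unit charge at once.

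Several ideas are borrowed. Rounding $f$ to a list of cables is standard [15]. Letting clients contribute to structures that may never be built follows Mettu and Plaxton [20] and Pál and Tardos [22]. Exponential length functions come from fractional packing algorithms [10]. The way we combine two solutions adapts Garg's [8, 5].

Section 2 states the two theorems behind Theorem 1.1. Section 3 reduces the quota problem to the prize-collecting problem, and Section 4 reduces that problem to hitting balls. Section 5, the main part of the paper, constructs the balls. Section 6 treats $k$-median, and Section 7 concludes.

## 2 Two Related Problems

We contract edges of length zero and regard each remaining edge as a line segment. The distance $d(x,y)$ and the closed ball $\mathrm{Ball}(x,\rho)$ then make sense for all points of $G$. The length of a path $P$ is $|P|$. Powers of two may have negative exponents.

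Since $f$ is subadditive, the union of two solutions costs at most the sum of their costs. The *stand-alone cost* of client $v$ is $\min_x\,(o_x+f(m_v)d(v,x))$. Every solution serving $v$ costs at least this much. A *forest solution* is one whose paths form a forest, each tree of which is directed toward one facility.

**Lemma 2.1** Any solution can be turned in polynomial time into a forest solution with the same $Z$ and $F$ and no greater routing cost.

*Proof.* Put $s_e=f(m(e)+1)-f(m(e))$, and reroute along a shortest-path forest to $F$ for the lengths $c_es_e$. The new flows $m'$ satisfy $\sum c_es_em'(e)\le\sum c_es_em(e)$. By concavity, $f(m'(e))\le f(m(e))+s_e(m'(e)-m(e))$. ■

We next replace $f$ by *cables*. Let $M=1,2,4,\dots$ run up to the first power of two that is at least the total demand. Form the pair $(\sigma,\delta)$, where $\sigma$ is $f(M)$ rounded up to a power of two and $\delta=f(M)/M$. For each value of $\sigma$, keep only the largest $M$. This gives pairs $(\sigma_j,\delta_j)$, $0\le j\le L$, with $\sigma_{j+1}\ge2\sigma_j$ and $0<\delta_{j+1}\le\delta_j$. For all $m$ and $j$,
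$$f(m)\le\sigma_j+\delta_jm. \tag{1}$$

The *type* of a flow $m\ge1$ is the index of the value $\sigma$ obtained from the least $M\ge m$. The type is nondecreasing in $m$, and if $m$ has type $j$ then
$$f(m)\le\sigma_j\le4f(m),\qquad \delta_jm\le f(m). \tag{2}$$

In a forest solution $S$, let $j(x)$ be the type of the flow leaving the point $x$. Types never decrease along a route. Let $b(x)$ be the integral of $\delta_{j(\cdot)}$ from $x$ to its facility. By (2),
$$\int_S\sigma_{j(x)}\,dx\le4\,\mathrm{route}(S),\qquad \sum_{v\in Z}m_vb(v)\le\mathrm{route}(S). \tag{3}$$

Moving the quota into the objective gives the *prize-collecting problem*. Each client has a penalty $\pi_v\ge0$, and we minimize the cost plus the penalties of the unserved clients. The next theorem is the guarantee that the Lagrangean method requires. Throughout, $C=3\cdot10^6$ and $\alpha=436(C+5)$.

**Theorem 2.2** Given penalties $\pi$, one can find in polynomial time a solution $S$, serving a set $Z$, such that for every solution $S^*$ serving a set $Z^*$,
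$$\mathrm{cost}(S)-\alpha\,\pi(Z)\le\alpha\,\bigl(\mathrm{cost}(S^*)-\pi(Z^*)\bigr).$$

Theorem 2.2 rests on the following statement. For a multiset of balls $\mathrm{Ball}(u,R_u)$ and a set $F$ of facilities, let $N_\gamma(F)$ count the balls with $d(u,F)\le\gamma R_u$.

**Theorem 2.3** Given integer prizes $p_v\ge0$, one can construct a multiset of balls such that the following hold for every set $F$ of facilities.

(a) One can find a solution $S$ that routes some set $Z$ to $F$ with
$$\mathrm{route}(S)\le436\,\bigl(p(Z)-N_{10}(F)\bigr)+40n.$$

(b) Every solution $S$ that routes a set $Z$ to $F$ satisfies
$$N_1(F)\ge p(Z)-C\cdot\mathrm{route}(S)-n.$$

The running times are polynomial in the input size and $\sum_vp_v$.

Note that the balls do not depend on $F$.

## 3 The Quota Algorithm

We assume Theorem 2.2 and prove the following.

**Theorem 3.1** Given $B>0$, one can find in polynomial time a solution of cost at most $157\alpha B$ whose profit is at least that of every solution of cost at most $B$.

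Theorem 1.1 follows with ratio $314\alpha$. If the optimum is zero, it suffices to serve the clients of stand-alone cost zero. Otherwise the optimum lies between two positive numbers of polynomial bit length. We try every power of two in that range as $B$ and keep the cheapest solution that meets the quota.

Fix $B$. Let $S^*$ be a forest solution of cost at most $B$ with the largest profit $q^*$, and let it serve $Z^*$. Delete the facilities of opening cost above $B$ and the clients of stand-alone cost above $B$. Let $D(x)$ be the distance from $x$ to the nearest remaining facility.

The relaxation may favor a distant group of clients that is cheap only when served in bulk. To prevent this, we give each client a surcharge
$$h_v=m_v\,\eta(D(v)),\qquad\text{where }\ \eta(D)=D\cdot\min\{\delta_j:\sigma_jD\le8B\}.$$
The type of $m_v$ qualifies in this minimum for $D=D(v)$, by (2). The function $\eta$ is nondecreasing. For a solution $S$ serving $Z$, put $H(S)=\mathrm{cost}(S)+h(Z)$.

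**Lemma 3.2** We have $h(Z^*)\le2B$. Moreover, if every client $v$ of a set $Y$ has $D(v)\ge D$, then $D\cdot f(m(Y))\le8B+h(Y)$.

*Proof.* Let $v\in Z^*$ have $D(v)>0$. Let $m$ be the flow, and $j$ its type, at distance $D(v)/2$ along the route of $v$. The rest of the route has length at least $D(v)/2$ and carries at least $m$. Hence $f(m)D(v)\le2B$, and so $\sigma_jD(v)\le8B$. Earlier types on the route are at most $j$, which gives $b(v)\ge\eta(D(v))/2$. The first claim now follows from (3).

For the second claim, apply (1) with the cable that attains $\eta(D)$. ■

**Lemma 3.3** Let $S$ be a solution, $Y$ a set of clients of positive profit served by $S$, and $t\ge1$ an integer. In polynomial time one can serve a subset of $Y$ of profit at least $q(Y)/t$ at cost at most $6H(S)/t+36B$.

*Proof.* If $t\ge|Y|$, the most profitable client suffices. Otherwise, make $S$ a forest and list $Y$ tree by tree in depth-first order. Lay the clients end to end as intervals of lengths $q_v$, and cut the line into $t$ equal blocks. For each block we serve all clients that overlap it, so the profit is at least $q(Y)/t$.

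At most two of these clients are not contained in the block. We serve them alone, for at most $2B$. If the block contains all the $Y$-clients of a tree, we serve them through that tree and its facility. The other clients form at most two groups, each within one tree.

Let $\Gamma$ be such a group and $z$ its lowest common ancestor. We route $\Gamma$ to $z$ along the tree, at cost $c_\Gamma$ say. We then continue to the facility nearest to $z$ and open it.

Let $\Gamma_1$ consist of the clients at tree distance at least $D(z)/2$ from $z$. For each $a<D(z)/2$, the points at tree distance $a$ from $z$ together carry at least $m(\Gamma_1)$. By subadditivity, $f(m(\Gamma_1))D(z)/2\le c_\Gamma$. The other clients of $\Gamma$ have $D(v)\ge D(z)/2$, so Lemma 3.2 applies to them. The group therefore costs at most
$$c_\Gamma+D(z)f(m(\Gamma))+B\le3c_\Gamma+2h(\Gamma)+17B.$$

The clients below an edge are consecutive in the list. A group uses the edge on its way to $z$ only if it has clients both inside and outside this range, so at most two groups do. The $t$ solutions thus cost at most $6H(S)+36Bt$ in total. We return the cheapest. ■

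*Proof of Theorem 3.1.* For $\lambda>0$, apply Theorem 2.2 with $\pi_v=\max(0,\lambda q_v-h_v)$, and drop from the output all clients with $\pi_v=0$. Call the result $S_\lambda$ and its client set $Z_\lambda$. Since $\pi(Z^*)\ge\lambda q^*-2B$,
$$H(S_\lambda)\le\alpha\bigl(3B+\lambda(q(Z_\lambda)-q^*)\bigr). \tag{4}$$
In particular, $q^*-q(Z_\lambda)\le3B/\lambda$.

Start at $\lambda=4B$ and halve $\lambda$ until $H(S_\lambda)\le12\alpha B$. By (4), this happens at the latest when $\lambda\sum_vq_v\le B$. If it happens at once, then $q(Z_\lambda)\ge q^*$ by integrality, and we return $S_\lambda$.

Otherwise $H:=H(S_{2\lambda})>12\alpha B$. Apply Lemma 3.3 to $S_{2\lambda}$, with $Y=Z_{2\lambda}\setminus Z_\lambda$ and $t=\lfloor H/(12\alpha B)\rfloor$, and add the result to $S_\lambda$. The total cost is at most $12\alpha B+144\alpha B+36B\le157\alpha B$.

If $q(Z_\lambda)\ge q^*$, the profit already suffices. If not, (4) at $2\lambda$ gives
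$$q(Y)\ge q(Z_{2\lambda})-q^*\ge\frac{H-3\alpha B}{2\alpha\lambda}\ge\frac{H}{4\alpha\lambda}.$$
The added profit is then at least $q(Y)/t\ge3B/\lambda\ge q^*-q(Z_\lambda)$. ■

## 4 The Prize-Collecting Algorithm

We now derive Theorem 2.2 from Theorem 2.3. The facilities are chosen by a primal-dual procedure in the manner of [18, 4].

**Lemma 4.1** Given a multiset of balls, one can find in polynomial time a set $F$ with $N_3(F)-o(F)\ge N_1(F^*)-o(F^*)$ for every set $F^*$ of facilities.

*Proof.* Give each ball $u$ a value $\omega_u$, initially zero. A facility is *paid* when the values of the balls containing it sum to its opening cost. Take the balls in order of nondecreasing radius, and raise $\omega_u$ until it equals 1 or the ball contains a paid facility. The *contributors* of a facility are the balls of positive value that contain it. Let $F$ be a maximal set of paid facilities with pairwise disjoint sets of contributors.

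If $\omega_u<1$, then ball $u$ contains a paid facility whose contributors all have radius at most $R_u$. This facility is in $F$ or shares a contributor with a member of $F$, so $d(u,F)\le3R_u$. All contributors to $F$ are also counted by $N_3(F)$. Hence
$$N_3(F)-o(F)\ge\sum_u(1-\omega_u)\ge N_1(F^*)-o(F^*).$$
The last step holds because the balls meeting $F^*$ have total value at most $o(F^*)$. ■

*Proof of Theorem 2.2.* It suffices to compare with a solution $S^*$ that minimizes $\mathrm{cost}(S^*)-\pi(Z^*)$. Let it open $F^*$. We produce several candidates and return the one that minimizes $\mathrm{cost}(S)-\alpha\pi(Z)$.

The first candidate serves the clients of stand-alone cost zero, which settles the case $\mathrm{cost}(S^*)=0$. Otherwise, by trying powers of two, we may assume that we know $B$ with $\mathrm{cost}(S^*)\le B\le2\,\mathrm{cost}(S^*)$. Delete the clients of stand-alone cost above $B$. Scale $f$, $o$, $\pi$ and $B$ by a common factor so that $B=n$.

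Put $\bar p_v=\min((C+5)\pi_v,B)$ and $p_v=\lceil\bar p_v\rceil$, so that $\sum_vp_v\le n^2$. Construct the balls of Theorem 2.3, choose $F$ by Lemma 4.1, and route by Theorem 2.3(a). Then
$$\begin{aligned}
\mathrm{cost}(S)&\le436\bigl(p(Z)-N_3(F)+o(F)\bigr)+40n\\
&\le436\bigl(p(Z)-N_1(F^*)+o(F^*)\bigr)+40n\\
&\le436\bigl(p(Z)-p(Z^*)+C\,\mathrm{cost}(S^*)+n\bigr)+40n\\
&\le436\bigl(\bar p(Z)-\bar p(Z^*)\bigr)+\alpha\,\mathrm{cost}(S^*).
\end{aligned}$$
The third line is Theorem 2.3(b). The fourth uses $p(Z)\le\bar p(Z)+n$ and $n\le2\,\mathrm{cost}(S^*)$.

Finally, serve alone each unserved client with $\bar p_v=B$. Each costs at most $\bar p_v$, so the inequality persists. Now $Z$ contains every client whose penalty was truncated. Therefore $\bar p(Z)-\bar p(Z^*)\le(C+5)(\pi(Z)-\pi(Z^*))$, which proves the theorem. ■

## 5 Constructing the Balls

It remains to prove Theorem 2.3. We split each prize into unit *tokens*. Informally, a point has *price* $\mu\le0$ if existing cables take flow from it to a facility for about $-\mu$ per unit. For each token $u$ and radius $\rho$ we compute a *threshold* $\theta_u(\rho)$. If a point of at least this price lies within about $\rho$ of the token, then the token can be collected as pure profit.

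At a price between $\theta_u(\rho)$ and $\theta_u(2\rho)$, the token is not counted as profit from farther away. It can then pay for a cable that passes near it. It helps to think of the price as time: tokens arrive at radius $\rho$, wait, and move on to radius $2\rho$.

### 5.1 The thresholds

Let $\rho_v$ be the least power of two with $\rho_vf(m_v)\ge1$. Client $v$ has tokens numbered $0,\dots,p_v-1$, all located at $v$. Its token $u$ with number $i$ starts with
$$\theta_u(\rho_v)=-i/m_v.$$

Let $\rho_{\max}$ be the least power of two that is at least every $\rho_v$ and the total edge length. There is one *stage* for each power of two $\rho$ with $\min_v\rho_v\le\rho<\rho_{\max}$, in increasing order. Stage $\rho$ computes $\theta_u(2\rho)$ for the tokens with $\theta_u(\rho)$ defined and finite. An infinite threshold stays infinite.

A token *waits in stage $\rho$ at price $\mu$* if $\theta_u(\rho)\le\mu<\theta_u(2\rho)$. Finite thresholds will increase strictly, so at a given price a token waits in at most one stage.

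Type $j$ is *available* in stage $\rho$ if $\sigma_j\rho\ge1$, in which case $\sigma_j\rho$ is an integer. The available types are $j_0,\dots,L$ for some $j_0$. Within the stage we write
$$a_u=\theta_u(\rho),\qquad g_j=\delta_j\rho\ \ (j\ge j_0),\qquad g_{j_0-1}=\infty.$$
The stage has three steps. The first uses the notion of a $(\rho,j,\mu)$-*tight* point, defined below from the earlier stages.

1. Let $\beta_u$ be the least $\mu$ for which there is an available $j$ such that $\mu\ge a_u+4g_j$ and the location of $u$ is both $(\rho,j,\mu)$-tight and $(\rho,j,\mu-g_j)$-tight. Fix one such $j$ as the *release type* of $u$. If there is no such $\mu$, put $\beta_u=\infty$.

2. Give each token a *class* $\kappa_u$, in order of nondecreasing $a_u$. The *$j$-supporters* of $u$ are the tokens $w$ processed before $u$ with
$$\kappa_w=j,\qquad d(u,w)\le6\rho,\qquad a_w>a_u-2g_{j-1},\qquad\beta_w>a_u.$$
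Let $\kappa_u$ be the least available $j$ for which $u$ has fewer than $\sigma_j\rho$ $j$-supporters. If there is none, put $\kappa_u=L+1$.

3. Put $\theta_u(2\rho)=\min(\beta_u,\ a_u+4g_{\kappa_u-1})$.

Step 1 lets a token move on when tokens of smaller radii can pay for a cable near it. Step 2 does the same with tokens of its own radius.

To define tightness, fix $j$ and $\mu$. A token $u$ is $(j,\mu)$-*blocked* if it waits at price $\mu$ in a stage $\tau$ in which $j$ is available, its class there is at most $j$, and its location is not $(\tau,j,\mu)$-tight. Such a token places on each point $x$ the *load*
$$\varphi_u(x)=\frac1{24\sigma_j\tau}\,\min\Bigl(1,\ \max\Bigl(0,\ 3-\frac{d(u,x)}\tau\Bigr)\Bigr).$$
Let $\Phi_\rho$ be the total load of the $(j,\mu)$-blocked tokens of stages at most $\rho$. A point $x$ is $(\rho,j,\mu)$-*tight* if some path $P$ from $\mathrm{Ball}(x,\rho)$ to a point at distance $2\rho$ from $x$ satisfies
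$$\int_P2^{-\lfloor\Phi_{\rho/4}\rfloor}\le\rho/2. \tag{5}$$

After the last stage, let $R_u$ be the largest $\rho$ with $\theta_u(\rho)\le0$. The balls of Theorem 2.3 are the balls $\mathrm{Ball}(u,R_u)$, one for each token.

The construction runs in the stated time. There are polynomially many stages and types. By induction over the stages, tightness as a function of $\mu$ is constant on the intervals $[\mu',\mu'')$ between consecutive thresholds already computed. So the minimum in Step 1 is attained, and polynomially many tests find it. Each new finite threshold is an old one plus $0$, $g_j$ or $4g_j$, so bit lengths stay polynomial.

For a single test, note that $\Phi_{\rho/4}$ is piecewise linear with polynomially many pieces, and is at most the number of tokens. The integrand in (5) therefore has polynomially many steps, and the test is a shortest-path computation.

### 5.2 Properties of waiting tokens

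**Lemma 5.1** Let $j$ be available in stage $\rho$. At any price $\mu$, at most $4\sigma_j\rho$ tokens of class at most $j$ wait in stage $\rho$ within distance $3\rho$ of any given point.

*Proof.* Consider those of class $i$. They have $a_w\in(\mu-4g_{i-1},\mu]$ and $\beta_w>\mu$, and any two are within distance $6\rho$. Split this interval into two half-open halves; for $i=j_0$, leave it whole. In each part, all tokens but the last one processed are $i$-supporters of the last one. Hence each part has at most $\sigma_i\rho$ tokens. Finally, $\sum_{i\le j}2\sigma_i\rho\le4\sigma_j\rho$. ■

It follows that, for fixed $(j,\mu)$, the total load from stage $\tau$ is at most $1/6$ and is $1/(6\tau)$-Lipschitz.

**Lemma 5.2** Let $j$ be available in stage $\rho$, and let $u$ wait in that stage throughout a price interval $J$. The prices $\mu\in J$ at which $u$ is $(j,\mu)$-blocked have measure at least $(|J|-4\delta_j\rho)/2$.

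*Proof.* If $\kappa_u>j$, then $|J|\le4g_j$ and there is nothing to prove. Otherwise take $\mu\in J$ with $\mu\ge\inf J+4g_j$. Since $\mu<\beta_u$, Step 1 shows that $u$ is blocked at $\mu$ or at $\mu-g_j$. Both prices lie in $J$. Integrating over $\mu$ gives the claim. ■

The next lemma says that blocked tokens can be charged to any cable that passes them, while near a tight point the blocked tokens can pay for a cable.

**Lemma 5.3** Fix $j$ and $\mu$.

(a) There are functions $y_u\ge0$, one for each $(j,\mu)$-blocked token, with $\sum_uy_u\le1$ everywhere and the following property. If $u$ waits in stage $\tau$, then $\int_Qy_u\ge1/(250\sigma_j)$ for every path $Q$ that starts in $\mathrm{Ball}(u,\tau)$ and reaches distance $2\tau$ from $u$.

(b) If $x$ is $(\rho,j,\mu)$-tight, one can find a path $P\subseteq\mathrm{Ball}(x,2\rho)$ with $|P|\ge\rho$ and a set of at least $\sigma_j|P|/4$ tokens. Each of these tokens waits at price $\mu$ in some stage $\tau\le\rho/4$ and lies within $3\tau$ of $P$.

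*Proof.* Order the blocked tokens by nondecreasing stage. Let $\Phi^u$ be the total load of those before $u$, and put
$$y_u=2^{-\Phi^u}\bigl(1-2^{-\varphi_u}\bigr).$$
The sum of the $y_u$ over stages at most $\rho$ telescopes to $1-2^{-\Phi_\rho}\le1$. We use $\varphi/2\le1-2^{-\varphi}\le\varphi$ for $\varphi\in[0,1]$.

(a) We have $\Phi^u\le\Phi_{\tau/4}+1/3\le\lfloor\Phi_{\tau/4}\rfloor+4/3$. So on $\mathrm{Ball}(u,2\tau)$,
$$y_u\ge\frac{2^{-4/3}}{48\sigma_j\tau}\,2^{-\lfloor\Phi_{\tau/4}\rfloor}.$$
Integrate along $Q$ until it first reaches distance $2\tau$. The location of $u$ is not tight, so the result exceeds $2^{-4/3}/(96\sigma_j)>1/(250\sigma_j)$.

(b) Let $P$ minimize the integral in (5). Then $P\subseteq\mathrm{Ball}(x,2\rho)$ and $|P|\ge\rho$. Summing over the blocked tokens of stages at most $\rho/4$,
$$\sum_u\int_Py_u=\int_P\bigl(1-2^{-\Phi_{\rho/4}}\bigr)\ge|P|-\rho/2\ge|P|/2.$$
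A token of stage $\tau$ contributes only if $P$ meets $A=\mathrm{Ball}(u,3\tau)$. It therefore suffices to show that it contributes at most $2/\sigma_j$.

Write $\Phi_{\rho/4}=\Phi_{\tau/2}+\Psi$, where $\Psi$ is the load from stages $\tau$ to $\rho/4$. The function $\Psi$ is $1/(3\tau)$-Lipschitz, so $|\Psi-\Psi(u)|\le1$ on $A$. The integrand of (5) is thus at most $2^{2-\Psi(u)}$ on $A$.

The first and last points of $P$ in $A$ are joined through $u$ by a walk in $A$ of length at most $6\tau$. By the minimality of $P$,
$$\int_{P\cap A}2^{-\lfloor\Phi_{\rho/4}\rfloor}\le6\tau\cdot2^{2-\Psi(u)}.$$
On $A$ we also have $2^{-\Phi^u}\le2^{-\Phi_{\tau/2}}\le2^{\Psi(u)+1}\,2^{-\lfloor\Phi_{\rho/4}\rfloor}$. Hence $\int_Py_u\le48\tau/(24\sigma_j\tau)=2/\sigma_j$. ■

### 5.3 Building a network

We now prove Theorem 2.3(a). An *offer* has a stage $\rho$, a type $j$, a price $\mu$, a center $x$, a path $P\subseteq\mathrm{Ball}(x,2\rho)$, and a set $U$ of tokens. In each of its stages $\rho$, a token $u$ generates the following offers, centered at its location.

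- For each available $j<\kappa_u$, there is a *point offer* of type $j$ and price $a_u$. Its path is the single point $u$, and $U$ is the set of $j$-supporters of $u$. These all wait in stage $\rho$ at price $a_u$.
- If $\beta_u<\infty$ and $j$ is the release type of $u$, there are two *path offers* of type $j$, with prices $\beta_u$ and $\beta_u-g_j$. Their $P$ and $U$ come from Lemma 5.3(b).

In every offer,
$$|U|\ge\sigma_j\max(|P|,\rho)/4. \tag{6}$$
Also, each $w\in U$ waits at the price of the offer in some stage $\tau$ and lies within $6\tau$ of $P$.

The algorithm maintains *sources*, which are points with prices, and *enlisted* tokens, each with a radius. Initially the members of $F$ are sources of price 0, and every token with $d(u,F)\le10R_u$ is enlisted with radius $R_u$.

Examine the offers in order of nonincreasing price. Accept an offer if no token of $U$ is enlisted and some source $z$ within $52\rho$ of its center has price at least $\mu+\delta_j\rho$. On accepting it, do the following.

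- Cut $P$ into $\max(1,\lceil|P|/\rho\rceil)$ pieces of length at most $\rho$. Lay cable $j$ along $P$, and along a shortest path from each piece to $z$.
- Make every point of $P$ a source of price $\mu$.
- Enlist each $w\in U$, with radius equal to the stage in which it waits at price $\mu$.

Each connecting path has length at most $54\rho$, so the new cable has length at most $109\max(|P|,\rho)$. By (6), its fixed cost, at $\sigma_j$ per unit length, is at most $436|U|$. Each point of $P$ reaches $z$ along at most $55\rho$ of the new cable. By induction, a source of price $\mu$ has a route to $F$ along which the integral of $\delta$ is at most $-55\mu$.

**Lemma 5.4** Let $u$ be an enlisted token of client $v$, and let $\rho$ be a power of two between $\rho_v$ and the radius with which $u$ was enlisted. At the end, some source within $20\rho$ of $u$ has price at least $\theta_u(\rho)$.

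*Proof.* Choose a counterexample $(u,\rho)$ with the largest $\theta_u(\rho)$. The claim holds for the radius of enlistment, so $\rho$ is smaller than that radius. Since $\theta_u(2\rho)>\theta_u(\rho)$, the claim holds for $(u,2\rho)$. Let $\mu^*$ be the highest price of any source within $46\rho$ of $u$ at the end. Then $\mu^*\ge\theta_u(2\rho)$.

We use the notation of stage $\rho$. We first find an offer of this stage, centered within $6\rho$ of $u$, whose price $\mu$ and type $i$ satisfy
$$a_u\le\mu\le\mu^*-g_i. \tag{7}$$

If $\beta_u\le\mu^*$, take the path offer of $u$ with the lower price. Otherwise $a_u+4g_{\kappa_u-1}\le\mu^*$. Let $j$ be the least available type with $a_u+2g_j\le\mu^*$. Then $j<\kappa_u$, and every $j$-supporter $w$ of $u$ satisfies
$$\mu^*<a_u+2g_{j-1}\le a_w+4g_{j-1}. \tag{8}$$
There are two cases.

- Every $j$-supporter has $\beta_w>\mu^*$. Take the point offer of $u$ of type $j$. By (8), all its tokens have $\theta_w(2\rho)>\mu^*$.
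- Some $j$-supporter has $a_u<\beta_w\le\mu^*$. Let $i$ be its release type. Then $a_w+4g_i\le\mu^*$, so (8) gives $i\ge j$. If $\beta_w-g_i\ge a_u$, take the path offer of $w$ with price $\beta_w-g_i$. If not, then $\beta_w+g_i<a_u+2g_j\le\mu^*$, and we take the one with price $\beta_w$.

The source of price $\mu^*$ is within $52\rho$ of the center of the chosen offer. Since $\mu^*>\mu$, this source already exists when the offer is examined. Had the offer been accepted, there would be a source of price $\mu\ge a_u$ within $8\rho$ of $u$, contrary to assumption. So some token $w$ of the offer was already enlisted.

Let $\tau$ be the stage in which $w$ waits at price $\mu$. For a point offer, $\tau=\rho$ and $d(u,w)\le6\rho$. For a path offer, $\tau\le\rho/4$ and $d(u,w)\le6\rho+2\rho+3\tau\le9\rho$.

Suppose that $w$ was enlisted with radius at most $\tau$. This happened initially or through an earlier offer, so there is a source of price at least $\mu$ within $10\tau$ of $w$. For either kind of offer this source is within $20\rho$ of $u$, a contradiction.

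So $w$ was enlisted with radius at least $2\tau$. Since $\theta_w(2\tau)>\mu\ge\theta_u(\rho)$, the claim holds for $(w,2\tau)$. It gives a source of price at least $\theta_w(2\tau)$ within $40\tau$ of $w$. For a path offer, this source is within $19\rho$ of $u$, a contradiction. For a point offer, it is within $46\rho$ of $u$ and has price above $\mu^*$, contradicting the definition of $\mu^*$. ■

Let $e_v$ be the number of enlisted tokens of $v$, and let $Z=\{v:e_v\ge1\}$. Each $v\in Z$ has an enlisted token with number at most $p_v-e_v$. By Lemma 5.4, there is a source within $20\rho_v$ of $v$ with price at least $-(p_v-e_v)/m_v$. We send the demand of $v$ to this source, at cost at most $20\rho_vf(m_v)<40$, and then along the cables to $F$.

Shortcutting these walks to paths of $G$ increases no flow. The accepted offers enlisted $e(Z)-N_{10}(F)$ tokens in all. By (1) and subadditivity,
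$$\mathrm{route}(S)\le436\bigl(e(Z)-N_{10}(F)\bigr)+55\bigl(p(Z)-e(Z)\bigr)+40n.$$
Since $e(Z)\le p(Z)$, this proves Theorem 2.3(a).

### 5.4 Comparing with an arbitrary network

We now prove Theorem 2.3(b). By Lemma 2.1 we may assume that $S$ is a forest solution. Call a token $u$ of $v\in Z$ *viable* if $\theta_u(\rho_v)\le-64\,b(v)$. By (3), there are at least $p(Z)-64\,\mathrm{route}(S)-n$ viable tokens. The next lemma and (3) then complete the proof, since $64+4\cdot7\cdot10^5\le C$.

**Lemma 5.5** At most $7\cdot10^5\int_S\sigma_{j(x)}\,dx$ viable tokens have $d(u,F)>R_u$.

*Proof.* Each such token will spread a charge of at least 1 over the forest. We then bound the density of the charge at each point.

For a point $x$ of the forest, let $s(x)$ be the distance one can travel from $x$ toward its facility before the type changes or the route ends. Fix $v\in Z$, and let its route have length $\ell$. Write $x(t)$ for the point at distance $\min(t,\ell)$ along the route, and put
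$$\nu(\rho)=-64\,b(x(\rho/4))\le0.$$
By (2), every type on this route is available in all stages $\rho\ge\rho_v$.

*Steps along a route.* Start at $\rho=\rho_v$. While $\rho<\ell$, define a next radius $\rho'$ and a piece $Q$ of the route as follows.

- If $s(x(\rho))\ge8\rho$, take a *long step*. Let $\rho'$ be the power of two with $2\rho'\le s(x(\rho))<4\rho'$, and let $Q=x([\rho,\rho+\rho'])$. Note that $\rho'\ge4\rho$.
- Otherwise take a *short step*, with $\rho'=2\rho$ and $Q=x([\rho/2,\rho])$.

The type $j$ of the step is the type at the start of $Q$. In both cases $\rho'\le\rho_{\max}$, $|Q|\le\rho'$, and $x(\rho'/4)\in Q$. The types before $x(\rho'/4)$ are at most $j$, and those on $Q$ are at least $j$. Hence
$$\nu(\rho')-\nu(\rho)\ge8\delta_j\rho',\qquad|\nu(\rho')+64\,b(x)|\le64\,\delta_j\rho'\quad\text{for }x\in Q. \tag{9}$$

Let $u$ be a viable token of $v$ with $d(u,F)>R_u$. The inequality $\theta_u(\rho)\le\nu(\rho)$ holds at $\rho=\rho_v$. It fails at the last radius, for otherwise $R_u\ge\ell\ge d(u,F)$. So there is a step with $\theta_u(\rho)\le\nu(\rho)$ and $\theta_u(\rho')>\nu(\rho')$. Fix one such step for $u$.

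By (9), at every price in
$$I_u=[\nu(\rho')-8\delta_j\rho',\ \nu(\rho'))$$
the token waits in one of the stages $\rho,\dots,\rho'/2$. These radii sum to less than $\rho'$. By Lemma 5.2, the prices $\mu\in I_u$ at which $u$ is $(j,\mu)$-blocked form a set $I'_u$ of measure at least $2\delta_j\rho'$.

*The charge.* For each $\mu\in I'_u$ we define below a function $\chi_{u,\mu}\ge0$ on $Q$ whose integral is at least 1. Token $u$ charges each $x\in Q$ with density
$$\frac1{2\delta_j\rho'}\int_{I'_u}\chi_{u,\mu}(x)\,d\mu.$$
Its total charge is then at least 1.

Fix a point $x$, a kind of step, and a pair $(j,\rho')$. By (9), the intervals $I_u$ of all tokens that charge $x$ through such a step lie in one interval of length $136\,\delta_j\rho'$. These tokens therefore charge $x$ at most
$$68\,\sup_\mu\sum_u\chi_{u,\mu}(x). \tag{10}$$

*Long steps.* Let $\tau$ be the stage in which $u$ waits at price $\mu$. With $y_u$ from Lemma 5.3(a) for $(j,\mu)$, put
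$$\chi_{u,\mu}(x)=250\,\sigma_jy_u(x)+\frac{\mathbf 1[d(u,x)\le2\tau]}{\rho'}.$$
The path $Q$ starts within $\rho\le\tau$ of $u$. If it reaches distance $2\tau$ from $u$, the first term integrates to at least 1. If not, the second term does.

By Lemmas 5.3(a) and 5.1,
$$\sum_u\chi_{u,\mu}(x)\le250\,\sigma_j+\sum_{\tau<\rho'}\frac{4\sigma_j\tau}{\rho'}\le254\,\sigma_j.$$
Every $x\in Q$ has $j(x)=j$ and $\rho'\le s(x)<4\rho'$. So at most two pairs $(j,\rho')$ occur at $x$. By (10), long steps charge $x$ at most $2\cdot68\cdot254\,\sigma_{j(x)}=34544\,\sigma_{j(x)}$.

*Short steps.* Here we put
$$\chi_{u,\mu}(x)=32\cdot2^{(j(x)-j)/2}\,\frac{s(x)}{\rho^2}.$$
Let $\ell_i$ be the length of the part of $Q$ with type $j+i$, so that $\sum_i\ell_i=\rho/2$. The integral of $s$ over that part is at least $\ell_i^2/2$. By the Cauchy–Schwarz inequality and $\sum_i2^{-i/2}<4$,
$$\int_Q\chi_{u,\mu}\ge\frac{16}{\rho^2}\sum_i2^{i/2}\ell_i^2\ge\frac{16}{\rho^2}\cdot\frac{(\rho/2)^2}4=1.$$

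The tokens in the sum (10) wait in stage $\rho$, have class at most $j$, and lie within $\rho$ of $x$. By Lemma 5.1 there are at most $4\sigma_j\rho$ of them. Since $\sigma_j\le2^{-(j(x)-j)}\sigma_{j(x)}$,
$$\sum_u\chi_{u,\mu}(x)\le128\,\sigma_{j(x)}\,2^{-(j(x)-j)/2}\,\frac{s(x)}\rho.$$
Every $x\in Q$ has $j\le j(x)$ and $s(x)<9\rho$. Summing over $j$ gives a factor of at most 4, and $s(x)/\rho$ sums over $\rho$ to at most 18. By (10), short steps charge $x$ at most $68\cdot128\cdot72\,\sigma_{j(x)}=626688\,\sigma_{j(x)}$.

The two bounds add up to less than $7\cdot10^5\,\sigma_{j(x)}$. ■

This completes the proofs of Theorems 2.3, 2.2 and 1.1.

## 6 Extensions

Since the balls do not depend on $F$, another method of choosing facilities can take the place of Lemma 4.1. We use the following result of Bajpai, Chakrabarty, Chekuri and Negahbani [2]. The input is a finite metric space with a radius $R_u>0$ for each point, a matroid on the points, and an integer $t$. If some independent set is within $R_u$ of $u$ for at least $t$ points $u$, their polynomial-time algorithm finds an independent set that is within $9R_u$ of $u$ for at least $t$ points $u$.

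**Theorem 6.1** Suppose that all clients must be served, there are no opening costs, and $F$ must be independent in a given matroid on the facilities. Then the routing cost can be approximated within a factor $2\alpha$ in polynomial time.

*Proof.* An optimum of zero is easy to detect: one needs an independent set with a facility at every client vertex, which is a matroid intersection problem. Otherwise, let $F^*$ be optimal. Guess $B$ between the optimum and twice the optimum, and scale $f$ so that $B=n$. Construct the balls for $p_v=(C+2)n$.

Apply [2] to the facilities, with arbitrary radii, together with $K$ copies of the center of each ball, where $K$ exceeds the number of facilities. The copies have the radius of their ball and are loops of the matroid. To separate coincident points, add a tiny amount to all radii and to all distances between distinct points. Trying every $t$, we obtain an independent set $F$ with $N_{10}(F)\ge N_1(F^*)$.

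By Theorem 2.3, we can route a set $Z$ to $F$ with
$$0\le\mathrm{route}(S)\le436\bigl((C+1)n-(C+2)n\,(n-|Z|)\bigr)+40n.$$
This forces $|Z|=n$, and then $\mathrm{route}(S)\le\alpha B$. ■

The constraint $|F|\le k$ gives $k$-median with uniform buy-at-bulk routing.

## 7 Conclusion

Chudak, Roughgarden and Williamson [5] compared three problems solved by Lagrangean relaxation: $k$-median, $k$-MST and $k$-Steiner tree. The first has linear routing costs, and the other two have flat ones. We have shown that each keeps a constant ratio for every concave routing cost shared by all edges. In each case the reason is Theorem 2.3, which removes the routing from the problem without losing a factor on the prizes.

Two questions remain. Our constants are far too large for practical use, and a simpler construction of the balls might bring them down. Also, we do not handle a quota on the clients together with a limit on the number of facilities. For linear $f$ that problem is $k$-median with outliers, and we do not know whether it has a constant ratio for all concave $f$.
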